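# A Sharp Threshold on the Number of Realizations for Logarithmic Regret in LQR Meta-Learning over Generic Low-Dimensional Affine Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint adaptive control of $V$ realizations of an uncertain linear system with $n$ states, $m$ inputs, Gaussian noise and a known stabilizing policy. The learner knows that the realizations lie in a $p$-dimensional affine family, but does not know the family. For $1\le p\le n(n-m)$, we show that the minimax regret changes order at exactly

$$V^*=p+1+\left\lceil \frac{(p+1)nm}{n^2-p}\right\rceil .$$

On compact model sets with nonempty interior, it is of order $\sqrt T$ if $V<V^*$. It is of order $\log T$ if $V\ge V^*$ and the model set avoids a closed null set. In particular, $p+2$ generic realizations suffice exactly when $n>(p+1)m$. We also find the threshold when some realizations are known and, for all $n,m,p$, when only the state matrices are constrained. The proof rests on a maximal rank theorem for the gains produced by the Riccati equation.

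## I. Introduction

Controllers are often deployed on many copies of a plant that differ through a few parameters. Meta-learning aims to turn experience on some copies into faster adaptation on the others. For the Linear Quadratic Regulator (LQR), Aravind, Toghani and Uribe [1] pursue this with Moreau envelopes, and Toso et al. [2] with model-agnostic meta-learning. The starting point of [1] is a set of $V$ realizations of a system that depends affinely on its uncertain parameters. That work gives a stationarity guarantee for a client-server algorithm and reports faster adaptation in experiments. It leaves open how much pooling realizations can reduce the cost of adaptation, and how many realizations this takes.

Regret is the standard measure of this cost. A system running under a gain $K$ reveals only $A-BK$ [3]. A learner without prior knowledge must therefore pay for probing, and its regret is of order $\sqrt T$ [4]. Suitable known structure gives polylogarithmic regret [5]–[7], whereas Ziemann and Sandberg [8] show that an uninformative optimal policy forces order $\sqrt T$. Liu shows that an identifiability condition separates the two local minimax rates [9], and classifies rates on fixed parameter sets [10]. These results reduce the rate to a question of closed-loop identifiability within a given model class.

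In meta-learning, the structure must itself be learned. The closest work is that of Lee et al. [11], in which $V$ systems share an unknown subspace. They obtain regret $\tilde O(\sqrt{T/V})$ per system in their favorable case, which still grows like $\sqrt T$ for each fixed $V$.

Classical identification theory suggests that more is possible. A single plant can be identified without probing by switching among at least $1+m/n$ suitable feedback laws [12]. In our problem, however, the plants differ, each runs under one feedback law, and low regret forces that law to be close to the Riccati gain. Whether these particular gains are diverse enough is a question about the nonlinearity of the Riccati equation.

*Our main contribution is the exact number of generic realizations at which the regret drops from order $\sqrt T$ to order $\log T$.* We assume Gaussian noise, a known stabilizing policy and a compact model set with nonempty interior. The results are as follows.

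1. If the pairs $(A_i,B_i)$ lie in an unknown affine family of dimension $1\le p\le n(n-m)$, and $j\le p$ of them are known, the threshold is $p+1+\lceil (p+1-j)nm/(n^2-p)\rceil$.
2. If only the matrices $A_i$ lie in such a family, the threshold is $p+1+\lceil (p+1)nm/(n^2-nm-p)\rceil$ for $0\le p<n(n-m)$. For all other $p$, no number of realizations suffices.
3. At and above the threshold, a client-server algorithm attains the optimal rate while probing only during the first $O(\log T)$ steps.

The new ingredient is the rank theorem in Lemma 2 and Proposition 1. The passage from identifiability to regret follows the ideas of [4]–[9], and we prove the version that we need.

Section II formulates the problem and the algorithm. Section III contains the analysis and the main theorem. Section IV gives examples, and Section V lists what remains open.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The space of real polynomials of degree less than $k$ is $\mathcal P_k$. The relation $f\lesssim g$ means $f\le Cg$ for all large $T$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Constants $C$ may change from line to line. They depend only on the model set, the initial policy and the cost matrices.

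## II. Problem Formulation and Algorithm

### A. Preliminaries

Consider $V$ systems

$$x^i_{t+1}=A_ix^i_t+B_iu^i_t+w^i_t,\qquad x_0^i=0,$$

where $x_t^i\in\mathbb R^n$, $u_t^i\in\mathbb R^m$, and the $w_t^i$ are independent standard Gaussian vectors. Each pair $\theta_i=(A_i,B_i)$ is stabilizable. All systems share known cost matrices $Q\succ0$ and $R\succ0$.

For a stabilizable pair $(A,B)$, the optimal policy is $u=-Kx$, where $M=A-BK$ is Schur and

$$P=Q+K^\top RK+M^\top PM,\qquad RK=B^\top PM. \tag{1}$$

The stabilizable pairs form an open set. On it, $P$ and $K$ are real analytic by the implicit function theorem, since the Riccati equation has the invertible linearization $X\mapsto X-M^\top XM$.

Write $\theta=(\theta_1,\dots,\theta_V)$ and $K_i=K(\theta_i)$. In statements about a whole tuple, $x_t,u_t,w_t$ are stacked vectors and $A,B,K,P,Q,R$ are block diagonal.

### B. Uncertainty Models

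We consider two forms of prior knowledge.

**Model I.** The pairs $\theta_1,\dots,\theta_V$ lie in an unknown affine subspace of dimension $p\le n(n+m)$. The learner is told $\theta_1,\dots,\theta_j$, where $0\le j\le p$ and $j<V$.

**Model II.** The matrices $A_1,\dots,A_V$ lie in an unknown affine subspace of dimension $p\le n^2$. The $B_i$ are unconstrained, and $j=0$.

In Model I each uncertain parameter may move both matrices. Model II is the uncertainty model of [1], with unknown generating matrices and full-dimensional uncertainty in $B$.

If $V\le p+1$, neither model constrains the tuple, and we let $\mathcal M$ be the set of all stabilizable tuples. Otherwise put

$$S=\{1,\dots,p+1\},\qquad I=\{p+2,\dots,V\},\qquad k=|I|=V-p-1.$$

In Model I, write

$$\theta_i=\sum_{s\in S}c_{is}\theta_s,\qquad \sum_{s\in S}c_{is}=1\qquad(i\in I), \tag{2}$$

and use the coordinates $\omega=((\theta_s)_{s\in S},(c_{is}))$. In Model II, impose (2) on the $A_i$ only, and include every $B_i$ in $\omega$.

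Let $\Omega$ be the open set of coordinates for which all $V$ systems are stabilizable. Let $\mathcal M$ be the set of resulting tuples whose base points are affinely independent. Here the base points are the $\theta_s$ in Model I and the $A_s$ in Model II, for $s\in S$. Then $\mathcal M$ is an embedded analytic manifold with chart $\omega$. Interiors and null sets refer to this chart.

**Definition 1 (Identifiability).** A tangent vector $(U_i,W_i)_{i\le V}$ of $\mathcal M$ at $\theta$ is *invisible* if it vanishes for $i\le j$ and $U_i=W_iK_i$ for every $i$. The tuple $\theta$ is *identifiable* if its only invisible vector is zero.

An invisible change of the models leaves every matrix $A_i-B_iK_i$ unchanged to first order when the gains are held fixed.

**Assumption 1 (Model set and initial policy).** The set $\Theta\subset\mathcal M$ is compact and has nonempty interior. The learner knows $\Theta$, the horizon $T$, and a block diagonal gain $K^0$ such that $A-BK^0$ is Schur for every $\theta\in\Theta$.

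Every sufficiently small closed ball in $\mathcal M$ admits such a gain. Since $\Theta$ has interior points, it does not determine the affine family.

### C. Regret and Algorithm

A policy $\pi$ may be randomized, and may use the known realizations and the past of all $V$ systems. Its regret is

$$\mathcal R_T(\pi,\theta)=\mathbb E\Big[\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T\Big]-T\operatorname{tr}P .$$

We study $\mathcal R_T^*(\Theta)=\inf_\pi\sup_{\theta\in\Theta}\mathcal R_T(\pi,\theta)$.

Put $v_t=u_t+Kx_t$. Completing the square with (1) gives $\mathcal R_T=\sum_{t<T}\mathbb E\,v_t^\top(R+B^\top PB)v_t$. Hence, uniformly on $\Theta$,

$$\mathcal R_T(\pi,\theta)\asymp D(\theta):=\sum_{t<T}d_t(\theta),\qquad d_t(\theta):=\mathbb E_\theta|v_t|^2 .$$

**Algorithm 1 (Pooled certainty equivalence).** The parameters are a probing length $T_0$ and a radius $\varepsilon_0$. All minimizations are over tuples in $\Theta$ that agree with the known realizations.

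1. For $t<T_0$, apply $u_t=-K^0x_t+\eta_t$ with independent standard Gaussian $\eta_t$. Let $\bar\theta$ minimize $\sum_{t=1}^{T_0-1}|x_{t+1}-A'x_t-B'u_t|^2$, and set $\hat\theta_1=\bar\theta$.
2. In epoch $l=1,2,\dots$, the clients apply $u_t=-K(\hat\theta_l)x_t$ for $2^l$ steps.
3. The server then chooses $\hat\theta_{l+1}$ to minimize the squared prediction error over that epoch, omitting its first step, subject to $|\theta'-\bar\theta|\le\varepsilon_0$.
4. If $|x_t|>T$ at some time $t\ge T_0$, apply $u=-K^0x$ from then on.

The *committing variant* keeps $\hat\theta_l=\bar\theta$ in all epochs. Step 3 is a nonconvex problem, and we make no claim about its computational cost.

## III. Regret Analysis

We first determine when generic tuples are identifiable. We then convert identifiability into regret bounds and state the main result, Theorem 1.

### A. Identifiability of Generic Realizations

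For $V\ge p+2$, introduce unknown numbers $\dot c_{is}$ with $\sum_{s\in S}\dot c_{is}=0$ for each $i\in I$, and $N$ unknown matrices in $\mathbb R^{n\times m}$.

- In Model I these are $W_{j+1},\dots,W_{p+1}$, so $N=p+1-j$. We set $W_s=0$ for $s\le j$.
- In Model II they are $W_1,\dots,W_V$, so $N=V$.

Define a linear map $\mathcal H_\omega$ with one $n\times n$ component for each $i\in I$:

$$
\begin{aligned}
\text{Model I:}\quad&\sum_{s\in S}c_{is}W_s(K_s-K_i)+\sum_{s\in S}\dot c_{is}(A_s-B_sK_i),\\
\text{Model II:}\quad&\sum_{s\in S}c_{is}W_sK_s-W_iK_i+\sum_{s\in S}\dot c_{is}A_s .
\end{aligned}\tag{3}
$$

**Lemma 1 (Rank test).** *If $V\le p+1$, no tuple is identifiable. If $V\ge p+2$, a tuple in $\mathcal M$ is identifiable if and only if $\mathcal H_\omega$ is injective. This requires*

$$Nnm\le k(n^2-p). \tag{4}$$

*Proof.* If $V\le p+1$, take any $W_V\neq0$, put $U_V=W_VK_V$, and set all other components to zero.

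Otherwise, differentiate (2) to get $U_i=\sum_s(c_{is}U_s+\dot c_{is}A_s)$ for $i\in I$. In Model I we also get $W_i=\sum_s(c_{is}W_s+\dot c_{is}B_s)$. The invisibility conditions for $s\in S$ say that $U_s=W_sK_s$. After this substitution, $U_i-W_iK_i$ is the expression in (3).

The domain of $\mathcal H_\omega$ has dimension $Nnm+kp$ and its target has dimension $kn^2$, which gives (4). ∎

The count (4) need not be sufficient, as Section IV shows. Two obstacles have to be overcome. The same gain multiplies all $n$ rows of $W_s$, so (3) is a highly structured linear system. Moreover, the gains are tied to the plants by (1).

The next lemma removes the first obstacle. The first case of its proof uses a monomial degeneration, in the spirit of the tropical method for secant dimensions [13].

**Lemma 2 (Maximal rank).** *Let $1\le m<n$, $0\le p<n^2$ and $1\le k\le N$, and suppose that (4) holds. Put $q=n^2-p$. For a dense open set of linear maps $\Lambda:\mathbb R^{n\times n}\to\mathbb R^q$, matrices $G_s\in\mathbb R^{m\times n}$ and vectors $c_s\in\mathbb R^k$, the map*

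$$(W_s)_s\longmapsto\sum_s c_s\otimes\Lambda(W_sG_s) \tag{5}$$

*is injective on $N$-tuples of $n\times m$ matrices.*

*Proof.* Injectivity means that some maximal minor is nonzero, so one example suffices. In this proof, row, column and realization indices start at zero. Put $\tau=Nm$. Choose distinct reals $\zeta_s$ and let $c_s=(1,\zeta_s,\dots,\zeta_s^{k-1})$. Any $k$ of these vectors are independent.

*Case 1: $\tau\le k(n-1)$.* Let $E_{rl}$ be the $n\times n$ matrix units. Let $f_0,\dots,f_{q-1}$ be a basis of $\mathbb R^q$, and put $f_a=0$ for $a\ge q$. Define

$$a_r=\lfloor r\tau/k\rfloor,\qquad b_r=r\tau-ka_r-\tfrac{k-1}{2},$$

and, for $\varepsilon>0$,

$$\Lambda(E_{rl})=\varepsilon^{k^2l^2-2klb_r}f_{a_r+l},\qquad (G_s)_{hl}=\varepsilon^{-2kl(hN+s)} .$$

Give the unknown $(W_s)_{rh}$ the number $z=r\tau+hN+s$. This numbers the unknowns by $0,\dots,n\tau-1$, and $s=z\bmod N$. The corresponding column of (5) is

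$$c_s\otimes\sum_{l=0}^{n-1}\varepsilon^{k^2l^2-2kl(b_r+hN+s)}f_{a_r+l}.$$

Up to a term independent of $l$, the exponent equals

$$\big(z-k(a_r+l)-\tfrac{k-1}{2}\big)^2 .$$

Its unique minimum over the integers is at $a_r+l=\lfloor z/k\rfloor$. This $l$ satisfies $0\le l\le\lceil\tau/k\rceil\le n-1$. Also, $\lfloor z/k\rfloor<q$ because $z<n\tau\le kq$.

After rescaling, the column therefore converges as $\varepsilon\to0$ to

$$c_{z\bmod N}\otimes f_{\lfloor z/k\rfloor}.$$

The numbers $z$ with a given value of $\lfloor z/k\rfloor$ are at most $k$ consecutive integers. They have distinct residues modulo $N$, since $k\le N$. Thus the limiting columns are independent, and (5) is injective for small $\varepsilon$.

*Case 2: $\tau>k(n-1)$.* Put $\nu=kn-\tau$. Then $0\le\nu<k$, and (4) reads $n\nu\ge kp$. In particular, $p<n$. Identify $\mathbb R^k$ with the dual of $\mathcal P_k$, so that $c_s$ is evaluation at $\zeta_s$.

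We construct matrices $G_s$ and a vector $y=(y_0,\dots,y_{n-1})$ of polynomials of degree at most $k-\nu$ with two properties.

(a) We have $G_sy(\zeta_s)=0$ for all $s$, and $Y\mapsto(G_sY(\zeta_s))_s$ maps $\mathcal P_k^n$ onto $\mathbb R^\tau$.

(b) Let $\mu(r)=\sum_{l<p}r^l\mu_l$ with $\mu_l\in\mathcal P_k^*$. If $\mu(r)$ vanishes on $y_r\mathcal P_\nu$ for each $r=0,\dots,n-1$, then all $\mu_l$ are zero.

To obtain (a), deal out the indices $l=1,\dots,n-1$ cyclically, $m$ to each $s$. Each $s$ receives distinct indices because $m\le n-1$. Index $l$ is dealt $k+g_l$ times, where $g_l\ge0$ and $\sum_lg_l=k-\nu$. Let the rows of $G_s$ be the functionals

$$Y\mapsto Y_l-\zeta_s^{g_l}Y_{l-1}$$

for the indices dealt to $s$, and put $y_l(\zeta)=\zeta^{g_1+\dots+g_l}$, with $y_0=1$. Then $G_sy(\zeta_s)=0$.

If $Y$ is in the kernel of the map in (a), then $Y_l-\zeta^{g_l}Y_{l-1}$ has degree less than $k+g_l$ and has $k+g_l$ roots. It is therefore zero, so $Y=Y_0y$ with $Y_0\in\mathcal P_\nu$. The kernel has dimension $\nu=kn-\tau$, and the map is onto.

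Property (a) can be retained for every $y'$ close to this $y$. Indeed, $y(\zeta_s)\ne0$. Composing $G_s$ with the orthogonal projection onto $y'(\zeta_s)^\perp$ is thus a small perturbation, and it preserves surjectivity.

Property (b) is the injectivity of a linear map whose entries are linear in $y$. It holds for a dense set of $y$ once it holds for one. Fix $k$ distinct nodes and their Lagrange basis of $\mathcal P_k$. Deal out the nodes cyclically, $\nu$ to each $r$, and let $y_r$ be the monic polynomial whose roots are the other $k-\nu$ nodes. Then $y_r\mathcal P_\nu$ is spanned by the Lagrange polynomials of the nodes dealt to $r$.

Since $n\nu\ge kp$, each node is dealt to at least $p$ distinct values of $r$. For its Lagrange polynomial $\ell$, the polynomial $r\mapsto\mu(r)(\ell)$ has degree less than $p$ and has $p$ roots. It is therefore zero, which proves (b) for this $y$. Consequently some $y$ has both properties.

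Finally, choose $\Lambda$ with the $p$-dimensional kernel

$$\{\operatorname{diag}(\phi(0),\dots,\phi(n-1)):\phi\in\mathcal P_p\}.$$

If $(W_s)_s$ lies in the kernel of (5), there is a $\mu$ as in (b) such that

$$\sum_s(W_s)_{r\cdot}\,G_sY(\zeta_s)=\mu(r)(Y_r)\qquad\text{for all }r\text{ and all }Y\in\mathcal P_k^n .$$

Taking $Y\in y\mathcal P_\nu$ and applying (b) gives $\mu=0$. Surjectivity in (a) then gives $W_s=0$ for all $s$. ∎

We now remove the second obstacle by showing that the Riccati equation can produce the required gains.

**Proposition 1 (Generic identifiability).** *Let $V\ge p+2$ and suppose that (4) holds. In Model I, assume also that $1\le p\le n(n-m)$. Then the identifiable tuples form an open subset of $\mathcal M$ whose complement is null.*

*Proof.* In both models the hypotheses imply $m<n$ and $p<n^2$.

*Step 1: One example suffices.* If $(A,B)$ is stabilizable, so is $(\lambda A,B)$ for $0\le\lambda\le1$. Scaling all state matrices therefore joins each point of $\Omega$ to the affine subspace on which they all vanish. That subspace lies in $\Omega$, so $\Omega$ is connected.

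The minors of $\mathcal H_\omega$ are analytic on $\Omega$. If one is nonzero somewhere, its zero set is closed and null. It remains to find one $\omega\in\Omega$ for which $\mathcal H_\omega$ is injective.

*Step 2: A quadratic limit of the Riccati gain.* By continuity of $P$ and the formula $K=(R+B^\top PB)^{-1}B^\top PA$,

$$\varepsilon^{-2}K(\varepsilon A,\varepsilon B)\longrightarrow\widehat K(A,B):=R^{-1}B^\top QA\qquad(\varepsilon\to0).$$

Start with arbitrary matrices satisfying the constraints of the model, and multiply all of them by $\varepsilon$. For small $\varepsilon$ the resulting point lies in $\Omega$. Rescale the unknowns $W_s$ by $\varepsilon^{-2}$ and $\dot c_{is}$ by $\varepsilon^{-1}$. Then (3) converges to the same expression with $\widehat K$ in place of $K$ and with the terms $B_sK_i$ deleted.

Suppose that the $A_s$, $s\in S$, are affinely independent and that their differences span $\ker\Lambda$. The sums $\sum_s\dot c_{is}A_s$ then parametrize $\ker\Lambda$ bijectively. It therefore suffices to show that the equations

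$$
\begin{aligned}
\text{Model I:}\quad&\Lambda\Big(\sum_{s\in S}c_{is}W_s(\widehat K_s-\widehat K_i)\Big)=0,\\
\text{Model II:}\quad&\Lambda\Big(\sum_{s\in S}c_{is}W_s\widehat K_s-W_i\widehat K_i\Big)=0,
\end{aligned}\qquad i\in I,\tag{6}
$$

force $W=0$.

*Step 3: Model I.* First take the least admissible value $k=\lceil Nnm/(n^2-p)\rceil$. Since $nm\le n^2-p$, we have $k\le N\le p+1$.

For $p\ge1$, the surjective maps $\Lambda$ whose kernel contains an invertible matrix form a nonempty open set. Whenever we apply Lemma 2, we may thus assume that $\ker\Lambda$ has a basis $X_1,\dots,X_p$ with $X_1$ invertible.

Given a nonconstant vector $\sigma\in\mathbb R^S$, complete its entries to affinely independent points $(\sigma_s,\xi_{s2},\dots,\xi_{sp})\in\mathbb R^p$. Set

$$A_s=\sigma_sX_1+\lambda\sum_{l=2}^p\xi_{sl}X_l .$$

For every $\lambda\ne0$, these matrices are affinely independent and their differences span $\ker\Lambda$. Put $\sigma_i=\sum_sc_{is}\sigma_s$ for $i\in I$. As $\lambda\to0$, all $V$ gains satisfy

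$$\widehat K_i\longrightarrow \overline K_i:=\sigma_iR^{-1}B_i^\top QX_1 .$$

It is enough to make (6) injective with $\overline K$ in place of $\widehat K$. Let $\Gamma=(c_{is})$, a $k\times(p+1)$ matrix.

Suppose that $k\le p$. Take $\Lambda$, and $G_s,c_s$ for $j<s\le p+1$, from Lemma 2. Use the $c_s$ as columns of $\Gamma$ and choose the first $j$ columns freely. By density, we may assume that any $k$ columns are independent and that all row sums are nonzero. Rescale the rows to have sum one, which preserves injectivity of (5).

Every column of $\Gamma$ is a combination of the others. Hence $\ker\Gamma$ lies in no coordinate hyperplane, and it contains a vector $\sigma$ with no zero entry. This vector is nonconstant because the row sums are one. We now have $\overline K_i=0$ for $i\in I$. Since $\sigma_s\ne0$ and $X_1$ is invertible, we can choose $B_s$ so that $\overline K_s=G_s$ for $j<s\le p+1$. Then (6) says that (5) vanishes, so $W=0$.

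Suppose instead that $k=p+1$, which forces $j=0$. Lemma 2 with $N=k=1$ gives $\Lambda$ and $G$ such that $W\mapsto\Lambda(WG)$ is injective. Choose $\sigma_s\in\{-1,1\}$ with both signs present. Put $B_s=\sigma_sB^*$, where $R^{-1}B^{*\top}QX_1=G$.

The vectors $\mathbf 1$ and $\sigma$ are independent, so there is an invertible $\Gamma$ with $\Gamma\mathbf 1=\mathbf 1$ and $\Gamma\sigma=2\sigma$. Then $\overline K_s=G$ on $S$ and $\overline K_i=4G$ on $I$. Equation (6) becomes $\sum_sc_{is}\Lambda(W_sG)=0$ for all $i$, and again $W=0$.

For larger $k$, append copies of the last realization to an example just constructed. The original components of (3) force $W=0$ and force the original $\dot c_{is}$ to vanish. Each new component is then injective in its own $\dot c_{is}$, because this holds for the component being copied.

*Step 4: Model II.* Apply Lemma 2 with $N=V$. By density, we may assume that $\Lambda$ is onto, that the $c_i$ with $i\in I$ form a basis, and that $\sum_{s\in S}c_s$ has no zero coordinate in this basis.

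Injectivity of (5) is preserved by a change of basis in $\mathbb R^k$ and by rescaling individual $c_s$. We may therefore arrange that the $c_i$, $i\in I$, are the negatives of the standard basis vectors, and that $\sum_{s\in S}c_s=\mathbf 1$. Use the $c_s$, $s\in S$, as the columns of $(c_{is})$.

Choose affinely independent $A_s$ whose differences span $\ker\Lambda$, so close to the identity that all $V$ state matrices are invertible. The $B_i$ are unconstrained, so we can arrange $\widehat K_i=G_i$ for all $i$. Then (6) says that (5) vanishes, and $W=0$. ∎

### B. From Identifiability to Regret

The lower bounds come from comparing two models at a single time step.

**Lemma 3 (Two-point bound).** *Let $\theta,\theta'\in\Theta$ agree on the known realizations. Put $K=K(\theta)$, $K'=K(\theta')$ and $e=\|(A'-A)-(B'-B)K\|$. For every policy and every $1\le t<T$,*

$$d_t(\theta)+d_t(\theta')\ge\frac{\|K'-K\|^2}{128}\exp\big(-Ce^2t-C|\theta'-\theta|^2D(\theta)\big).$$

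*Proof.* Assume $D(\theta)<\infty$. Under $\theta$ we have $x_{r+1}=Mx_r+Bv_r+w_r$, with $M$ uniformly exponentially stable on $\Theta$. Hence $\sum_{r<t}\mathbb E|x_r|^2\le C(t+D(\theta))$.

The Kullback–Leibler divergence between the two laws of $(x_0,u_0,\dots,x_t,u_t)$ is

$$\kappa=\tfrac12\sum_{r<t}\mathbb E_\theta|(A'-A)x_r+(B'-B)u_r|^2\le Ce^2t+C|\theta'-\theta|^2D(\theta).$$

Here we substituted $u_r=-Kx_r+v_r$ and used $e\le C|\theta'-\theta|$. By the Bretagnolle–Huber inequality [14, Lemma 2.6], the minimum of the two laws has mass at least $\frac12\exp(-\kappa)$.

Let $z$ be a unit top right singular vector of $K'-K$. Given the past, $z^\top x_t$ is Gaussian with variance one, so $\mathbb P_\theta(|z^\top x_t|\le h)\le h$. Take $h=\frac14\exp(-\kappa)$. The event $|z^\top x_t|>h$ has mass at least $h$ under the minimum of the two laws. On this event,

$$|u_t+Kx_t|^2+|u_t+K'x_t|^2\ge\tfrac12\|K'-K\|^2h^2 .$$

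Integrating proves the claim. ∎

**Proposition 2 (Lower bounds).** *Under Assumption 1, $\mathcal R_T^*(\Theta)\gtrsim\log T$. If some interior point of $\Theta$ is not identifiable and has invertible $A$, then $\mathcal R_T^*(\Theta)\gtrsim\sqrt T$.*

*Proof.* Fix a policy. For both claims we may assume that $D\le\sqrt T$ on $\Theta$.

The Riccati gain is analytic and nonconstant on the connected set of stabilizable pairs, so its derivative is nonzero on a dense set. By varying the coordinate $\theta_{j+1}$, we obtain a smooth arc $\theta(\phi)\in\Theta$, $0\le\phi\le1$, that fixes the known realizations and satisfies

$$\|K(\theta(\phi))-K(\theta(\phi'))\|\gtrsim|\phi-\phi'|.$$

For $\sqrt T\le t<T$ and $0\le\phi\le\frac12$, apply Lemma 3 at $\phi$ and $\phi+t^{-1/2}$. The exponent is bounded, so the two errors sum to at least $1/(Ct)$. Integrating over $\phi$ and summing over $t$ gives $\int_0^1D(\theta(\phi))\,d\phi\gtrsim\log T$.

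For the second claim, let $(U,W)$ be a nonzero invisible vector at the given point $\theta$. Then $W\ne0$. Choose a smooth curve $\theta(h)\in\Theta$ through $\theta$ with this tangent, keeping the known realizations fixed.

Differentiate (1) along the curve at $h=0$. Since $U=WK$, we have $\dot M=-B\dot K$. Using $RK=B^\top PM$, we get $\dot P=M^\top\dot PM$, so $\dot P=0$. The second equation in (1) then gives

$$(R+B^\top PB)\dot K=W^\top PM .$$

The matrix $M$ is invertible because $A=(\mathrm{Id}+BR^{-1}B^\top P)M$. Thus $\dot K\ne0$.

For the pair $\theta,\theta(h)$ we therefore have $e=O(h^2)$, $|\theta(h)-\theta|=O(h)$ and $\|K'-K\|\gtrsim h$. Take $h=T^{-1/4}$ and sum Lemma 3 over $t$. The exponent is again bounded, and $D(\theta)+D(\theta(h))\gtrsim Th^2=\sqrt T$. ∎

**Proposition 3 (Upper bounds).** *Let Assumption 1 hold. The committing variant of Algorithm 1 with $T_0=\lceil\sqrt T\rceil$ has regret $O(\sqrt T)$ on $\Theta$. If every tuple in $\Theta$ is identifiable, Algorithm 1 has regret $O(\log T)$ on $\Theta$, for $\varepsilon_0$ small enough and $T_0=\lceil C_0\log T\rceil$ with $C_0$ large enough.*

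*Proof.* *Step 1: Choice of the radius.* By (1), $M$ is a strict contraction in the norm defined by $P$, uniformly on $\Theta$. Choose $\varepsilon_0$ so that $A-BK(\theta'')$ is also a uniform strict contraction in this norm whenever $\theta,\theta''\in\Theta$ and $|\theta''-\theta|\le2\varepsilon_0$.

In the identifiable case, we can shrink $\varepsilon_0$ so that

$$|\theta'-\theta|\le C\,|(A'-A)-(B'-B)K(\theta'')| \tag{7}$$

whenever $\theta',\theta''\in\Theta$ are within $2\varepsilon_0$ of $\theta\in\Theta$ and $\theta'$ agrees with $\theta$ on the known realizations. Otherwise, compactness would give violating triples that converge to a common point. A subsequence of the normalized differences $\theta'-\theta$ would converge to a nonzero invisible tangent vector there.

*Step 2: Least squares.* Each estimate comes from $\tau$ observations $x_{t+1}=Fz_t+w_t$, with $z_t=\bar z_t+g_t$. Here $g_t$ is standard Gaussian and independent of $\bar z_t$ and of all earlier regressors.

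- During probing, $F=[A-BK^0,\ B]$, $z_t=(x_t,\eta_t)$ and $g_t=(w_{t-1},\eta_t)$.
- During epoch $l$, $F=A-BK(\hat\theta_l)$, $z_t=x_t$ and $g_t=w_{t-1}$.

Define

$$Z=\frac1\tau\Big(\Big|\sum_t w_tz_t^\top\Big|+\Big|\sum_t\bar z_tg_t^\top\Big|+\Big|\sum_t(g_tg_t^\top-\mathrm{Id})\Big|\Big).$$

Then $\tau^{-1}\sum_tz_tz_t^\top\succeq(1-2Z)\mathrm{Id}$. If the true tuple is feasible, the error $\Delta$ in the fitted value of $F$ satisfies $\sum_t|\Delta z_t|^2\le2\sum_tw_t^\top\Delta z_t$. Therefore $|\Delta|^2\le2Z|\Delta|^2+2Z|\Delta|$. Since $\Delta$ is bounded,

$$|\Delta|\le CZ. \tag{8}$$

The three sums in $Z$ have orthogonal increments. Thus $\mathbb EZ^2\le C/\tau$ whenever the regressors have bounded second moments.

*Step 3: The probing phase.* This phase contributes $O(T_0)$ to $D$. Here $F$ determines $\theta$ linearly, so (8) gives $\mathbb E|\bar\theta-\theta|^2\le C/T_0$.

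By stability under $K^0$, each entry of the sums in $Z$ is a centered quadratic form, with bounded operator norm, in $O(T_0)$ independent standard Gaussians. The Hanson–Wright inequality [15] bounds the probability that such a form exceeds $aT_0$ in modulus by $2\exp(-\min(a^2,a)T_0/C)$. Consequently,

$$\mathcal E=\{|\bar\theta-\theta|\le\varepsilon_0\}$$

has probability at least $1-CT^{-6}$ for either choice of $T_0$.

*Step 4: The run without the safeguard.* On $\mathcal E$, the true tuple remains feasible and every $\hat\theta_l$ is within $2\varepsilon_0$ of it. Step 1 then bounds each moment of $\mathbf 1_{\mathcal E}|x_t|$, uniformly in $t$.

Conditioning on the history at the start of epoch $l$ shows that its contribution to $D$ on $\mathcal E$ is at most

$$C\,2^l\,\mathbb E\big[\mathbf 1_{\mathcal E}|\hat\theta_l-\theta|^2\big]+C. \tag{9}$$

For the committing variant, these terms sum to $O(T/T_0+\log T)=O(\sqrt T)$.

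In the identifiable case, (7) and (8) give $\mathbb E[\mathbf 1_{\mathcal E}|\hat\theta_{l+1}-\theta|^2]\le C2^{-l}$. Each term (9) is then bounded, and there are $O(\log T)$ epochs.

*Step 5: The safeguard.* Let $\mathcal F$ be the event that $\mathcal E$ fails or the safeguard is triggered. The moment bounds of Step 4 and a union bound give $\mathbb P(\mathcal F)\le CT^{-6}$. Outside $\mathcal F$, the runs with and without the safeguard coincide.

With the safeguard, every sample path satisfies

$$\max_{t\le T}|x_t|\le C\big(T+\max_{t<T}|w_t|+\max_{t<T_0}|\eta_t|\big).$$

The fourth moment of the right side is $O(T^4)$. By Cauchy–Schwarz, the contribution of $\mathcal F$ to $D$ is at most $CT^3\,\mathbb P(\mathcal F)^{1/2}\le C$. ∎

### C. The Threshold

We can now state the main result.

**Theorem 1 (Sharp threshold on the number of realizations).** *Let Assumption 1 hold. In Model I, suppose that $1\le p\le n(n-m)$ and put*

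$$V^*=p+1+\left\lceil\frac{(p+1-j)nm}{n^2-p}\right\rceil .$$

*In Model II, put*

$$V^*=\begin{cases}p+1+\left\lceil\dfrac{(p+1)nm}{n^2-nm-p}\right\rceil,&p<n(n-m),\\[2mm]\infty,&\text{otherwise.}\end{cases}$$

1. *If $V<V^*$, then $\mathcal R_T^*(\Theta)\asymp\sqrt T$.*
2. *If $V\ge V^*$, the identifiable tuples form an open set $\mathcal G\subset\mathcal M$ with null complement. Whenever $\Theta\subset\mathcal G$, we have $\mathcal R_T^*(\Theta)\asymp\log T$, and Algorithm 1 attains this rate.*

*Proof.* In both models, $V\ge V^*$ is equivalent to $V\ge p+2$ together with (4).

If $V<V^*$, no tuple is identifiable, by Lemma 1. Tuples with invertible state matrices are dense in $\mathcal M$, so the interior of $\Theta$ contains one. Propositions 2 and 3 give the rate $\sqrt T$.

If $V\ge V^*$, Proposition 1 gives the assertion about $\mathcal G$. Propositions 2 and 3 then give the rate $\log T$. ∎

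At least $p+1$ points are needed just to span the family. The following corollary says when one more is enough.

**Corollary 1 (One additional realization).** *Consider Model I with $j=0$ and $p\ge1$, under Assumption 1. With $V\le p+1$ the minimax regret is of order $\sqrt T$. With $V=p+2$ it is of order $\log T$ on model sets $\Theta\subset\mathcal G$ if $n>(p+1)m$, and of order $\sqrt T$ on all model sets otherwise.*

*Proof.* For $k=1$, condition (4) is $(p+1)nm\le n^2-p$. It fails if $n\le(p+1)m$. If $n>(p+1)m$, then $n^2-(p+1)nm\ge n>p$, so (4) holds and $p\le n(n-m)$. The proof of the first part of Theorem 1 uses no restriction on $p$, so both claims follow. ∎

**Remark 1 (Shared linear subspaces).** In [11], the pairs $\theta_i$ lie in an unknown *linear* subspace of dimension $p$. For $1\le p\le n(n-m)$ and $j=0$, Theorem 1 holds in that model with

$$V^*=p+\left\lceil\frac{pnm}{n^2-p}\right\rceil .$$

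To see this, take $|S|=N=p$ and $k=V-p$. Drop the constraints on the sums of $c_{is}$ and $\dot c_{is}$, and replace affine independence by linear independence, so that the $A_s$ span $\ker\Lambda$. In Step 3 of Proposition 1, the first construction applies for $k<p$. For $k=p$, use the second with $\sigma=\mathbf 1$ and $\Gamma=2\,\mathrm{Id}$. The other arguments are unchanged.

For generic systems with Gaussian noise, this replaces the $\sqrt T$ dependence in [11] by $\log T$ from exactly $V^*$ systems onward. Unlike [11], we provide neither explicit constants nor an efficient update.

## IV. Examples

### A. Three Realizations on a Line

Take $n=3$, $m=p=1$ and $j=0$ in Model I, so that $V^*=3$. With $\theta_3=c\theta_1+(1-c)\theta_2$, the rank test reads

$$cW_1(K_1-K_3)+(1-c)W_2(K_2-K_3)+\dot c\,\big[(A_1-A_2)-(B_1-B_2)K_3\big]=0 .$$

The sum of the first two terms has rank at most two. If the bracket is invertible, then $\dot c=0$. If also $c\notin\{0,1\}$ and the three gains are not collinear, then $W_1=W_2=0$.

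Had the gain been affine along the line, every choice $W_1=W_2$ would have been invisible. The curvature of the Riccati map thus supplies the information that would otherwise require probing.

The following table evaluates the thresholds for several dimensions.

| $(n,m,p)$ | Model I, $j=0$ | Model II |
|---|---|---|
| $(2,1,1)$ | 4 | 6 |
| $(3,1,1)$ | 3 | 4 |
| $(4,2,4)$ | 9 | 15 |
| $(12,4,5)$ | 9 | 10 |
| $(100,2,10)$ | 12 | 12 |

### B. Repeated Realizations

In Model I with $p=0$, all systems coincide. Condition (4) holds once $V\ge1+m/n$, which is the classical count of [12]. Yet all gains coincide and (3) vanishes, so the regret is of order $\sqrt T$ for every $V$. Counting alone therefore does not prove Theorem 1.

Similarly, for $p\ge1$, let every realization in $I$ repeat one in $S$. The terms involving $W$ in (3) vanish. If the state matrices are invertible, Proposition 2 gives a $\sqrt T$ lower bound on every model set that contains this tuple in its interior. The exceptional set in Theorem 1 cannot be omitted.

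## V. Conclusion

We determined how many generic realizations of an unknown affine family are needed for logarithmic regret in LQR, with Gaussian noise and a known stabilizing policy. For jointly constrained pairs with $1\le p\le n(n-m)$, the threshold lies between $p+2$ and $2p+2$, and with one realization fewer the regret is of order $\sqrt T$. With unconstrained input matrices, the threshold is determined in all dimensions.

Two cases remain open. In Model I with $n(n-m)<p<n^2$, we have proved only that (4) is necessary. We have also not determined the threshold when the input matrices lie in their own low-dimensional family, independent of the state matrices. Beyond these, it would be useful to find an efficient server update and explicit constants.
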